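\documentclass[11pt]{article}
\usepackage{fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\KL}{\mathbb{D}_{\mathrm{KL}}}
\newcommand{\bV}{\overline{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\poly}{poly}
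\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Projection Optimization Revisited: A Short Convergence Proof\\ for Multi-Objective and Multi-Group RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Objective Projection Optimization (MOPO), due to Xiong and Singh, aligns a language model with several objectives and several groups by steering its reward vector toward convex target sets. Its convergence theorem has four cases: offline or online feedback, combined with a consensus or a malfare goal. The original analysis gives each case a proof of its own and adds a separate argument for learning the objective weights. In this work, we derive all four cases, for the same algorithm, from one scalar recursion and one likelihood inequality. The proof is self-contained, and it needs no perturbation theory for projections, no saddle-point argument and no elliptical potential. It also improves the malfare rate from $T^{-1/(2q)}$ to $\sqrt{q/T}$ and removes the dependence on the group weights. Two examples show that the original online bound needs a corrected exponential constant and, for negative aggregation exponents, a condition on the objective weights.
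\end{abstract}

\section{Introduction}

Reinforcement Learning from Human Feedback (RLHF) must often balance criteria such as helpfulness and safety, on behalf of groups who disagree about the balance. \citet{xiong2025projection} describe each group by a convex set of acceptable reward vectors. Their algorithm MOPO repeatedly projects the average reward vector onto these sets and solves a linearly aggregated RLHF problem in the resulting direction. Their main result (Theorems 5.1, 5.2, 5.4 and 5.5 of that paper) states that the averaged policy is nearly optimal. The length of its proof has two sources.

\paragraph{Optimization Problem}
The original proof bounds the $2q$-th power of a distance, which leads to nested inductions and binomial expansions. In the online setting the target sets move, and the proof also follows the motion of the projected points and of the directions. These are only square-root stable under a change of the set, so the estimates are delicate. This suggests a first question.
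\begin{center}
\textbf{\textit{Question 1: Can one recursion handle both goals, with fixed or moving targets?}}
\end{center}
It can. We follow the quantity $tF_t(\bV^t)$, where $F_t$ is the current estimate of the goal and $\bV^t$ is the average reward vector. One step of MOPO is analyzed by completing a square. A change of target is paid for by comparing two function values at the same point.

\paragraph{Estimation Problem}
MOPO estimates rewards pessimistically offline, estimates them optimistically online, and estimates objective weights by a plug-in likelihood. The original proof uses different tools for the three tasks.
\begin{center}
\textbf{\textit{Question 2: Can one statistical inequality control all three estimators?}}
\end{center}
Again it can. Each estimator fits a softmax model with bounded logits. In such a model the excess log-loss is comparable, from above and below, to the squared error of the logits. Pessimism and optimism are then both small perturbations of maximum likelihood, and their sign plays no role.

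Our contributions are the following.
\begin{itemize}
\item We prove the four cases together. Apart from textbook facts about convexity and martingales, everything we use is proved here.
\item We obtain the rate $\sqrt{q/T}$ for every real malfare exponent $q\ge1$. The bounds do not involve the group weights, and the number of groups enters at most logarithmically.
\item We make the online statement precise. Its constant $\exp(1/\beta)$ has to be read as $\exp(B/\beta)$, and finite negative exponents require objective weights bounded away from zero. We show that the statement is false without these changes.
\end{itemize}

\section{Related Works}

\paragraph{Approachability}
Steering an average by projection goes back to \citet{blackwell1956}. \citet{agrawal2014} relate it to the Frank--Wolfe method, and this is the viewpoint we take. \citet{yu2021} treat unreachable targets in reinforcement learning, and MOPO builds on their algorithm. \citet{amani2026} give a short telescoping proof for a fixed smooth objective with exact responses. \citet{chzhen2021} handle estimated targets by freezing them in phases, whereas MOPO changes its targets in every round. The smoothness of squared $\ell_p$ norms that we use is classical \citep{ball1994}.

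\paragraph{RLHF}
The value-penalized likelihood inside MOPO comes from \citet{cen2024}, and its original offline analysis relies on \citet{zhu2023}. KL-regularized optimal policies have bounded likelihood ratios. This fact appears in the original analysis, and \citet{wu2025} show that it makes greedy sampling efficient. \citet{wang2026} use it to remove eluder-dimension arguments, and we borrow their change of measure. The last two works concern a single objective and unpenalized estimators.

\paragraph{Likelihood Inequalities}
The lower bound in our likelihood lemma is the usual exponential-moment argument for maximum likelihood \citep{wong1995,zhang2006}. We pair it with the matching upper bound, which lets us insert estimated rewards into the likelihood of the weights. We know of no proof of the MOPO guarantees other than the original one. Table~\ref{table} compares the two.

\begin{table}[t]\centering\footnotesize
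\caption{Tools used in the two proofs.}\label{table}
\begin{tabular}{lll}
\toprule
Task & \citet{xiong2025projection} & This work\\
\midrule
Convergence & four inductions & Lemma~\ref{lem:regret}\\
Moving targets & stability of sets, projections and directions & Lemma~\ref{lem:target}\\
Offline rewards & saddle point, stationarity, external MLE bound & Lemmas~\ref{lem:penalty} and \ref{lem:lik}\\
Online rewards & optimism, MLE bound, elliptical potential & Lemmas~\ref{lem:penalty} and \ref{lem:lik}\\
Objective weights & softmax expansions, MLE bounds, elliptical potential & Lemma~\ref{lem:lik}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notations}

We work in the model of \citet{xiong2025projection}. Prompts are drawn from $\rho$, and $\EE_\pi$ averages over $x\sim\rho$ and $y\sim\pi(\cdot\mid x)$. The norm $\|\cdot\|$ is Euclidean, $\Delta$ is the probability simplex in $\RR^m$, and $\tO$ hides logarithmic factors, including $\log(1/\delta)$.

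Objective $i\in[m]$ has reward $r_i^\theta=\langle\theta_i,\phi_i\rangle$, with known features $\phi_i(x,y)\in\RR^d$ of norm at most $1$. Given $B\ge1$, a constant $C$ and a policy $\pi_{\rm base}$, the parameter set is
\[
\Theta=\bigl\{(\theta_1,\dots,\theta_m):\ \|\theta_i\|\le B,\ \ 0\le r_i^\theta\le B,\ \ \EE_{\pi_{\rm base}}[r_i^\theta]=C\ \text{ for all } i\bigr\}.
\]
The true parameter is $\theta^*\in\Theta$. Put $h_i^\theta=r_i^\theta(x,y_1)-r_i^\theta(x,y_2)$. On objective $i$, the response $y_1$ is preferred to $y_2$ with the Bradley--Terry probability $1/(1+\exp(-h_i^{\theta^*}))$.

\subsection{Multi-Objective Learning}

For $\beta>0$ and a reference policy $\pi_\rf$, define the regularized reward vector and its optimal value in a direction $w\in\Delta$ by
\[
S^\theta(\pi)=\EE_\pi[r^\theta]-\beta\,\KL(\pi\|\pi_\rf)\one,\qquad
J(\theta,w)=\max_\pi\,\langle w,S^\theta(\pi)\rangle .
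\]
We write $S=S^{\theta^*}$. Its coordinates are concave in $\pi$. The unique maximizer in $J$ is the \emph{Gibbs policy} $\pi^{\theta,w}\propto\pi_\rf\exp(\langle w,r^\theta\rangle/\beta)$. Since rewards lie in $[0,B]$, every Gibbs policy belongs to the convex set
\[
\cG=\{\pi:\ K^{-1}\pi_\rf\le\pi\le K\pi_\rf\},\qquad K=e^{B/\beta}.
\]
For $\pi\in\cG$ we have $\beta\KL(\pi\|\pi_\rf)\le B$. Hence $S^\theta(\pi)$ lies in the cube $\cC=[-B,B]^m$, whose diameter is $R=2B\sqrt m$. We write $\|\cdot\|_\cC$ for the supremum norm on $\cC$.

Objectives are aggregated by the power mean $A_p(\alpha,z)=(\sum_i\alpha_iz_i^p)^{1/p}$, where $\alpha\in\Delta$, $z\in\RR^m_{\ge0}$ and $p\le1$. As usual, $A_0$ is the geometric mean and $A_{-\infty}(\alpha,z)=\min_iz_i$. The power mean is concave, nondecreasing and positively homogeneous in $z$, and $A_p(\alpha,\one)=1$.

\subsection{Multi-Group Learning}

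Group $n\in[N]$ has weights $\alpha^{(n)}$, an exponent $p^{(n)}$ and a threshold $c^{(n)}\ge0$. Its target set
\[
W^{(n)}=\bigl\{z\in\RR^m_{\ge0}:\ A_{p^{(n)}}(\alpha^{(n)},z)\ge c^{(n)}\bigr\}
\]
is closed and convex, and it is stable under increasing any coordinate. Both goals have the form
\begin{equation}\label{eq:F}
F_\alpha(v)=\Bigl(\sum_n\zeta_n\dist(v,W_n)^{2q}\Bigr)^{1/(2q)},\qquad q\ge1,\quad \zeta_n>0,\quad\sum_n\zeta_n=1,
\end{equation}
where $\alpha=(\alpha^{(n)})_{n\in[N]}$.

\paragraph{Consensus} There is a single set $W_1=\bigcap_nW^{(n)}$, and $q=1$.

\paragraph{Malfare Function Minimization} There are $N$ sets $W_n=W^{(n)}$, with given group weights $\zeta_n$.

\medskip
Let $\alpha^*$ be the true weights. Set $F=F_{\alpha^*}$ and $D(\pi)=F(S(\pi))$, and let $\pi^*$ minimize $D$. As in the original analysis (Lemma D.2 there), $\pi^*$ is taken to be a Gibbs policy. This is always possible, and it is automatic if the minimizer is unique or if $D(\pi^*)>0$ (Lemma~\ref{lem:gibbs}).

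\section{General Algorithm for Preference Aggregation}\label{sec:alg}

With $e_n=\Pi_{W_n}(v)-v$, the direction used by MOPO at a point $v$ is
\begin{equation}\label{eq:g}
g_\alpha(v)=F_\alpha(v)^{1-2q}\sum_n\zeta_n\|e_n\|^{2q-2}e_n,
\end{equation}
and we put $g_\alpha(v)=0$ if $F_\alpha(v)=0$. This formula covers both the consensus rule and the malfare rule.

Algorithm~\ref{alg} restates Algorithms 3 and 4 of \citet{xiong2025projection}. Here $L^t(\theta)$ is the total negative log-likelihood of the comparisons available at the start of round $t$, and $\Lambda^{t,(n)}$ is defined in Section~\ref{sec:online}. We have restored a factor $1/t$ in the running mean and a logarithm in the likelihood of the weights, both evident misprints. Ties are broken by any measurable rule. The reward-free version is a reparametrization of the same updates.

\begin{algorithm}[t]
\caption{MOPO \citep{xiong2025projection}}\label{alg}
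\begin{algorithmic}[1]
\STATE \textbf{Input}: $T$, $\eta$ and any $w^1\in\Delta$.
\FOR{$t=1,\dots,T$}
\STATE \emph{Offline}: set $\alpha^t=\alpha^*$. \emph{Online}: compute $\tilde\theta^t\in\argmin_\Theta L^t$ and $\hat\alpha^{t,(n)}\in\argmin_{\Delta}\Lambda^{t,(n)}(\cdot,\tilde\theta^t)$ for each $n$, and set $\alpha^t=\frac1t\sum_{s\le t}\hat\alpha^s$.
\STATE Choose $\theta^t\in\argmin_{\theta\in\Theta}\{\eta L^t(\theta)\pm J(\theta,w^t)\}$, with $+$ offline and $-$ online.
\STATE Set $\pi^t=\pi^{\theta^t,w^t}$. \emph{Online}: collect one round of feedback using $\pi^t$.
\STATE Set $V^t=S^{\theta^t}(\pi^t)$ and $\bV^t=\frac1t\sum_{s\le t}V^s$.
\STATE Set $g^{t+1}=g_{\alpha^t}(\bV^t)$ and $w^{t+1}=g^{t+1}/\|g^{t+1}\|_1$ (any point of $\Delta$ if $g^{t+1}=0$).
\ENDFOR
\STATE \textbf{Return} $\tilde\pi^T=\frac1T\sum_{t\le T}\pi^t$.
\end{algorithmic}
\end{algorithm}

\subsection{Offline Algorithm}

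The weights are known. For each objective $i$ we are given $M$ response pairs, labeled independently given the pairs. Let $\Sigma_i$ be the average of $ff^\top$ over these pairs, where $f=\phi_i(x,y_1)-\phi_i(x,y_2)$, and let $\lambda=\min_i\lambda_{\min}(\Sigma_i)$.

\begin{theorem}[Offline Consensus and Malfare]\label{thm:off}
Take $\eta=1/\sqrt M$ and $\delta\in(0,1)$. For either goal, with probability at least $1-\delta$,
\[
D(\tilde\pi^T)-D(\pi^*)\le\frac{e^{4B}}{\lambda+1/M}\,\tO\Bigl(\sqrt{\frac{md}{M}}\Bigr)+\cO\Bigl(B\sqrt{\frac{mq}{T}}\Bigr).
\]
\end{theorem}

This implies Theorems 5.1 and 5.2 of \citet{xiong2025projection}, whose $B'$ is the bound on $\|\theta_i\|$ and whose first term has $m^{3/2}$ in place of $\sqrt m$. Their malfare rate $T^{-1/(2q)}$ follows uniformly in $q$. Indeed, if $q\le T$ then $\sqrt{q/T}\le(q/T)^{1/(2q)}\le2T^{-1/(2q)}$. If $q>T$, the gap is at most $R\le2RT^{-1/(2q)}$, because $F$ is $1$-Lipschitz.

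\subsection{Online Algorithm}\label{sec:online}

In round $t$ we draw $x\sim\rho$ and two independent responses $y_1,y_2\sim\pi^t(\cdot\mid x)$. Group $n$ names an objective $I$ with law $\softmax(u(\alpha^{*,(n)},\theta^*))$, where
\begin{equation}\label{eq:u}
u(\alpha,\theta)=\bigl(\alpha_i|h_i^\theta|\bigr)_{i\in[m]},
\end{equation}
and then compares the two responses on objective $I$. The loss $L^t$ pools the comparisons of all groups. The loss $\Lambda^{t,(n)}(\alpha,\theta)$ is the negative log-likelihood, under the logits \eqref{eq:u}, of the objectives named by group $n$ before round $t$. We keep the original assumption.

\begin{assumption}\label{ass}
For some $\gamma>0$ and all $i\in[m]$, $\ \EE_{x\sim\rho,\,y_1\sim\pi^*,\,y_2\sim\pi_\rf}|h_i^{\theta^*}|\ge\gamma$.
\end{assumption}

Define
\[
\kappa=\sup_{x,y}\frac{\pi_{\rm base}(y\mid x)}{\pi_\rf(y\mid x)},\qquad
B_1=2\sqrt m\,\bigl(B+\max_nc^{(n)}\bigr),\qquad
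p_0=\min\bigl\{1,\min_n|p^{(n)}|\bigr\}.
\]
Let $a$ be the smallest true weight $\alpha_i^{*,(n)}$ among the groups with $-\infty<p^{(n)}<0$, and let $a=1$ if there is no such group.

\begin{theorem}[Online Consensus and Malfare]\label{thm:on}
Suppose that Assumption~\ref{ass} holds and $ap_0>0$. Take $\eta=1/\sqrt T$ and $\delta\in(0,1)$. For either goal, with probability at least $1-\delta$,
\[
D(\tilde\pi^T)-D(\pi^*)\le\poly\bigl(m,e^B,e^{B/\beta},\kappa\bigr)\,\frac{B_1}{\gamma\,a\,p_0}\,\tO\Bigl(\sqrt{\frac dT}\Bigr)+\cO\Bigl(B\sqrt{\frac{mq}{T}}\Bigr).
\]
\end{theorem}

Theorems 5.4 and 5.5 of \citet{xiong2025projection} are stated with the factor $(\min_np^{(n)})^{-1}$. For positive exponents we have $a=1$, and since $\gamma\le B$, Theorem~\ref{thm:on} gives both of those bounds with no restriction on the weights. Two points need comment.

First, the original statements write $\exp(1/\beta)$ where we write $\exp(B/\beta)$. The proof of their Lemma D.2 also yields $\exp(4B/\beta)$, so their polynomial has a degree that depends on $B$. Example~\ref{ex:B} shows that this dependence is unavoidable for MOPO.

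Second, the original proofs admit negative exponents through $|p^{(n)}|$. For finite negative exponents our bound has the additional factor $1/a$. Example~\ref{ex:p} shows that no algorithm achieves the claimed rate there over all weights.

\section{Conclusion}

The convergence of MOPO rests on two facts: the square of the goal is smooth, and a bounded softmax likelihood grows quadratically. They cover both goals and both feedback models, and they give a square-root rate for every malfare exponent. It remains open whether a different way of sampling response pairs can avoid the factor $e^{B/\beta}$ while the weights are being learned.

\appendix

\section{Proof of Theorems}

We use three lemmas whose proofs are independent of this appendix: Lemma~\ref{lem:target} on target sets, Lemma~\ref{lem:smooth} on smoothness, and Lemma~\ref{lem:lik} on likelihoods. Write $F_t=F_{\alpha^t}$ and $D^*=D(\pi^*)$, and measure reward errors by
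\[
\varepsilon(\theta)=\sup_{\pi\in\cG}\|S^\theta(\pi)-S(\pi)\|=\sup_{\pi\in\cG}\bigl\|\EE_\pi[r^\theta-r^{\theta^*}]\bigr\|\le B\sqrt m,\qquad\varepsilon_t=\varepsilon(\theta^t).
\]

\subsection{Two Deterministic Bounds}

\begin{lemma}[Regret]\label{lem:regret}
In every run of Algorithm~\ref{alg}, and for every $\tau\in[T]$,
\begin{align*}
D(\tilde\pi^T)-D^*\le{}&R\sqrt{\frac{2q}T}+\frac2T\sum_{t=1}^T\varepsilon_t+\frac\tau T\bigl(F_\tau(\bV^\tau)-D^*\bigr)\\
&+\|F_T-F\|_\cC+\frac1T\sum_{t=\tau+1}^T\bigl(\|F_{t-1}-F\|_\cC+t\|F_t-F_{t-1}\|_\cC\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Fix $t>\tau$. Put $v=\bV^{t-1}$, $f=F_{t-1}(v)$ and $b_t=D^*+\|F_{t-1}-F\|_\cC+\varepsilon_t$. By Lemma~\ref{lem:smooth}, $-g^t$ is a subgradient of $F_{t-1}$ at $v$, and $\|g^t\|\le1$. The policy $\pi^t$ maximizes $\langle g^t,S^{\theta^t}(\cdot)\rangle$, and $\pi^*\in\cG$. Therefore
\[
\langle g^t,V^t-v\rangle\ge\langle g^t,S(\pi^*)-v\rangle-\varepsilon_t\ge f-F_{t-1}(S(\pi^*))-\varepsilon_t\ge f-b_t .
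\]
Apply \eqref{eq:smooth} to the step $\bV^t=v+(V^t-v)/t$ and complete the square:
\[
t^2F_{t-1}(\bV^t)^2\le t^2f^2-2tf(f-b_t)+2qR^2\le\bigl((t-1)f+b_t\bigr)^2+2qR^2 .
\]
Thus $U_t=tF_t(\bV^t)$ satisfies
\[
U_t\le\sqrt{(U_{t-1}+b_t)^2+2qR^2}+t\|F_t-F_{t-1}\|_\cC .
\]
For $x,k,s\ge0$, the triangle inequality in the plane gives $\sqrt{(x+s\sqrt k)^2+s^2}\le x+s\sqrt{k+1}$. Induction with $s=R\sqrt{2q}$ yields
\[
U_T\le U_\tau+\sum_{t=\tau+1}^T\bigl(b_t+t\|F_t-F_{t-1}\|_\cC\bigr)+R\sqrt{2q(T-\tau)} .
\]
Finally, $S$ is concave, and $F$ is nonincreasing and $1$-Lipschitz, so
\[
D(\tilde\pi^T)\le F\Bigl(\frac1T\sum_tS(\pi^t)\Bigr)\le F(\bV^T)+\frac1T\sum_t\varepsilon_t\le\frac{U_T}T+\|F_T-F\|_\cC+\frac1T\sum_t\varepsilon_t .
\]
Combining the last two displays proves the lemma.
\end{proof}

\begin{lemma}[Penalized Likelihood]\label{lem:penalty}
Let $\nu,\chi>0$. If $L^t(\theta)-L^t(\theta^*)\ge\nu\,\varepsilon(\theta)^2-\chi$ for all $\theta\in\Theta$, then $\varepsilon_t\le1/(\eta\nu)+\sqrt{\chi/\nu}$.
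\end{lemma}

\begin{proof}
The maxima defining $J(\theta^t,w^t)$ and $J(\theta^*,w^t)$ are attained in $\cG$, so they differ by at most $\varepsilon_t$. Compare $\theta^t$ with $\theta^*$ in Line 4. For either sign, this gives $\eta(L^t(\theta^t)-L^t(\theta^*))\le\varepsilon_t$. Hence $\nu\varepsilon_t^2\le\varepsilon_t/\eta+\chi$, and the claim follows.
\end{proof}

We will apply Lemma~\ref{lem:lik} to two models. A comparison on objective $i$ is a softmax outcome with logits $(r_i^\theta(x,y_1),r_i^\theta(x,y_2))$ and parameter set $\Theta$; the oscillation of its logit error is $|h_i^\theta-h_i^{\theta^*}|$. A named objective has logits \eqref{eq:u} and parameter set $\Delta\times\Theta$. In both models the dimension is at most $2md$, and $b=4B\sqrt m$ bounds the diameter and the Lipschitz constant. We make at most $2N$ applications, so all of them hold together with probability at least $1-\delta$, with a common $\iota=\tO(Bmd)$. We take $\iota\ge m$ and work on this event.

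\subsection{Proof of Theorem \ref{thm:off}}

Condition on the response pairs and apply Lemma~\ref{lem:lik} to the $mM$ labels, with $\mu=e^{-3B}/32$. Since $\varepsilon(\theta)\le\|\theta-\theta^*\|$,
\[
L^t(\theta)-L^t(\theta^*)\ge\mu M\sum_i(\theta_i-\theta_i^*)^\top\Sigma_i(\theta_i-\theta_i^*)-\iota\ge\mu M\lambda\,\varepsilon(\theta)^2-\iota .
\]
Also $\mu\,\varepsilon(\theta)^2\le\mu B^2m\le\iota$. So Lemma~\ref{lem:penalty} applies with $\nu=\mu M(\lambda+1/M)$ and $\chi=2\iota$. As $\lambda\le4$, we have $\mu(\lambda+1/M)\le1$, and hence
\[
\varepsilon_t\le\frac{3\sqrt\iota}{\mu(\lambda+1/M)\sqrt M}\qquad\text{for all }t.
\]
Now use Lemma~\ref{lem:regret} with $\tau=1$. Here $F_t=F$ for all $t$, and $F(\bV^1)-D^*\le R$. The theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:on}}

In this proof $\lesssim$ hides a factor $\poly(m,e^B,K,\kappa)$. For a function $f(x,y_1,y_2)$, let $\|f\|_\rf$ be its $L^2$ norm under $x\sim\rho$ and independent $y_1,y_2\sim\pi_\rf$. Every $\pi^s$ belongs to $\cG$, so
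\begin{equation}\label{eq:change}
K^{-2}\|f\|_\rf^2\le\EE_{x\sim\rho,\ y_1,y_2\sim\pi^s}[f^2]\le K^2\|f\|_\rf^2 .
\end{equation}

\paragraph{Rewards:}
Let $E(\theta)^2=\sum_i\|h_i^\theta-h_i^{\theta^*}\|_\rf^2$. Apply Lemma~\ref{lem:lik} to the comparisons of each group, with context $(x,y_1,y_2,I)$. Each objective is named with probability at least $e^{-B}/m$. Using \eqref{eq:change} and summing over the groups, we get
\begin{equation}\label{eq:growth}
L^t(\theta)-L^t(\theta^*)\ge N\bigl(\mu_1(t-1)E(\theta)^2-\iota\bigr),\qquad\mu_1=\frac{e^{-4B}}{32mK^2}.
\end{equation}
The function $r_i^\theta-r_i^{\theta^*}$ has mean zero under $\pi_{\rm base}$. Its mean under $\pi\in\cG$ therefore equals the mean of $h_i^\theta-h_i^{\theta^*}$ under $y_1\sim\pi$, $y_2\sim\pi_{\rm base}$. By Jensen's inequality, $\varepsilon(\theta)^2\le K\kappa E(\theta)^2$. Lemma~\ref{lem:penalty} now gives $\varepsilon_t\lesssim\sqrt T/(t-1)+\sqrt{\iota/(t-1)}$ for $t\ge2$. Together with $\varepsilon_1\le B\sqrt m$, this yields
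\begin{equation}\label{eq:eps}
\frac1T\sum_{t=1}^T\varepsilon_t\lesssim\frac{\log T+\sqrt\iota}{\sqrt T}.
\end{equation}
Since $L^t(\tilde\theta^t)\le L^t(\theta^*)$, inequality \eqref{eq:growth} also gives $E(\tilde\theta^t)\lesssim\sqrt{\iota/t}$ for $t\ge2$.

\paragraph{Weights:}
Fix a group and a round $t\ge2$, and drop them from the notation. Define
\[
G(\alpha,\theta)=\bigl\|\osc\bigl(u(\alpha,\theta)-u(\alpha^*,\theta^*)\bigr)\bigr\|_\rf,\qquad\osc(z)=\max_iz_i-\min_iz_i .
\]
Apply Lemma~\ref{lem:lik} to the named objectives. We know that $\Lambda(\hat\alpha,\tilde\theta)\le\Lambda(\alpha^*,\tilde\theta)$. Use the lower bound of the lemma on the left, its upper bound on the right, and \eqref{eq:change} on both sides. The result is
\[
G(\hat\alpha,\tilde\theta)\lesssim G(\alpha^*,\tilde\theta)+\sqrt{\iota/t}.
\]
Since $\osc$ is a seminorm bounded by $2\|\cdot\|$, we have $|G(\alpha,\tilde\theta)-G(\alpha,\theta^*)|\le2E(\tilde\theta)$ for every $\alpha\in\Delta$. Also $G(\alpha^*,\theta^*)=0$. Hence $G(\hat\alpha,\theta^*)\lesssim\sqrt{\iota/t}$.

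The coordinates of $\hat\alpha-\alpha^*$ sum to zero. So the vector $((\hat\alpha_i-\alpha_i^*)|h_i^{\theta^*}|)_i$ has both a nonnegative and a nonpositive entry, and its oscillation is at least the absolute value of each entry. Assumption~\ref{ass} and $\pi^*\in\cG$ give $\gamma^2\le K\|h_i^{\theta^*}\|_\rf^2$. Therefore $G(\hat\alpha,\theta^*)\ge\gamma K^{-1/2}\|\hat\alpha-\alpha^*\|_\infty$.

We conclude that there is a deterministic $\Gamma$, with $1\le\Gamma\lesssim\sqrt\iota/\gamma$, such that for all groups and all $t\in[T]$,
\begin{equation}\label{eq:alpha}
\|\hat\alpha^t-\alpha^*\|_\infty\le\frac\Gamma{\sqrt t},\qquad\text{and by averaging}\qquad\|\alpha^t-\alpha^*\|_\infty\le\frac{2\Gamma}{\sqrt t}.
\end{equation}
Here the case $t=1$ is trivial, and requiring $\Gamma\ge1$ costs nothing because $\gamma\le B$.

\paragraph{Conclusion:}
Take $\tau=\lceil16\Gamma^2/a^2\rceil$, so that $\sqrt\tau\le5\Gamma/a$. By Lemma~\ref{lem:target}, every $F_\alpha$ is at most $B_1$ on $\cC$. If $\tau>T$, then $D(\tilde\pi^T)\le B_1\le5B_1\Gamma/(a\sqrt T)$, and we are done.

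Otherwise, \eqref{eq:alpha} gives $\|\alpha^t-\alpha^*\|_\infty\le a/2$ for $t\ge\tau$. Thus Lemma~\ref{lem:target} applies to any two of $\alpha^*,\alpha^\tau,\dots,\alpha^T$. Since $t(\alpha^t-\alpha^{t-1})=\hat\alpha^t-\alpha^{t-1}$, for $t>\tau$ we get
\[
\|F_{t-1}-F\|_\cC+t\|F_t-F_{t-1}\|_\cC\le H\bigl(2\|\alpha^{t-1}-\alpha^*\|_\infty+\|\hat\alpha^t-\alpha^*\|_\infty\bigr)\le\frac{5H\Gamma}{\sqrt{t-1}} .
\]
Likewise $\|F_T-F\|_\cC\le2H\Gamma/\sqrt T$. Using $\tau/T\le\sqrt{\tau/T}$ in Lemma~\ref{lem:regret}, we obtain
\[
D(\tilde\pi^T)-D^*\le R\sqrt{\frac{2q}T}+\frac2T\sum_{t=1}^T\varepsilon_t+\Bigl(\frac{5B_1}a+12H\Bigr)\frac\Gamma{\sqrt T}.
\]
Substituting \eqref{eq:eps}, $H=2m^{3/2}B_1/(ap_0)$ and $\Gamma\lesssim\sqrt\iota/\gamma$ proves the theorem. \qed

\section{Error of Estimating the Target Set}

\begin{lemma}[Change of Weights]\label{lem:target}
For all weights $\alpha$, we have $0\le F_\alpha\le B_1$ on $\cC$. Suppose that $ap_0>0$, and that $\alpha$ and $\alpha'$ have all entries at least $a/2$ in each group with $-\infty<p^{(n)}<0$. Then
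\[
\|F_\alpha-F_{\alpha'}\|_\cC\le H\|\alpha-\alpha'\|_\infty,\qquad H=\frac{2m^{3/2}B_1}{ap_0}.
\]
\end{lemma}

\begin{proof}
The point $(\max_nc^{(n)})\one$ lies in every target set. So for $v\in\cC$ and any set $W_n$ in \eqref{eq:F}, we have $\dist(v,W_n)\le B_1/2$. This proves the first claim, and it shows that $z=\Pi_{W_n}(v)$ lies in $[0,B_1]^m$.

Consider a group with finite exponent $p$, and let its weights $w$ move along the segment joining the two given values. Then
\[
\partial_{w_i}A_p(w,z)=p^{-1}A_p(w,z)^{1-p}z_i^p .
\]
If $p>0$, this is at most $B_1/p$. If $p<0$, then $w_iz_i^p\le A_p(w,z)^p$ bounds its absolute value by $2B_1/(a|p|)$. When $p<0$ and some $z_i=0$, or when $p=-\infty$, the mean does not change at all. In every case, passing from $\alpha$ to $\alpha'$ changes each group's mean at $z$ by at most $s=H\|\alpha-\alpha'\|_\infty/\sqrt m$.

Concavity and homogeneity give $A_p(w,z+s\one)\ge A_p(w,z)+s$. So $z+s\one$ meets, under $\alpha'$, every constraint that $z$ meets under $\alpha$. Each distance in \eqref{eq:F} therefore grows by at most $s\sqrt m$, and so does their weighted $2q$-mean. Exchanging $\alpha$ and $\alpha'$ finishes the proof.
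\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Smoothness]\label{lem:smooth}
Fix $\alpha$, and write $F$ and $g$ for \eqref{eq:F} and \eqref{eq:g}. The function $F$ is convex, nonincreasing in each coordinate and $1$-Lipschitz. The vector $-g(v)$ is a subgradient at $v$, so $g(v)\succeq0$ and $\|g(v)\|\le1$. Moreover,
\begin{equation}\label{eq:smooth}
F(v+h)^2\le F(v)^2-2F(v)\langle g(v),h\rangle+2q\|h\|^2\qquad\text{for all }v,h\in\RR^m .
\end{equation}
\end{lemma}

\begin{proof}
Each $\dist(\cdot,W_n)$ has the first three properties, and they pass to the weighted $2q$-mean. Since $\nabla\dist(v,W_n)^2=-2e_n$, the chain rule gives $\nabla F=-g$ where $F>0$. Where $F=0$, zero is a subgradient.

Let $\varphi(s)=\sum_n\zeta_n\|e_n-sh\|^{2q}$ and $\psi=\varphi^{1/q}$. Keeping the projections of $v$ as candidate points shows that $F(v+h)^2\le\psi(1)$. Also $\psi(0)=F(v)^2$ and $\psi'(0)=-2F(v)\langle g(v),h\rangle$. By Taylor's formula, it suffices to prove $\psi''\le4q\|h\|^2$.

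If $\varphi$ vanishes at some $s_0$, then $\psi(s)=(s-s_0)^2\|h\|^2$ and this is clear. Otherwise, differentiation and Jensen's inequality give
\[
\varphi''\le2q(2q-1)\|h\|^2\sum_n\zeta_n\|e_n-sh\|^{2q-2}\le4q^2\|h\|^2\varphi^{1-1/q}.
\]
Since $x\mapsto x^{1/q}$ is concave, $\psi''\le q^{-1}\varphi^{1/q-1}\varphi''\le4q\|h\|^2$.
\end{proof}

\begin{lemma}[Two-Sided Likelihood Bound]\label{lem:lik}
Let $b\ge1$, let $\Omega\subset\RR^\ell$ have diameter at most $b$, and let $\omega^*\in\Omega$. Let $u(\omega,\xi)\in[0,B]^k$ be logits whose coordinates are $b$-Lipschitz in $\omega$. Let $(\xi_s,o_s)_{s\le n}$ be adapted to a filtration $(\cF_s)$, where $o_s$ has law $\softmax(u(\omega^*,\xi_s))$ given $\cF_{s-1}$ and the context $\xi_s$. Define
\[
\cL_t(\omega)=-\sum_{s\le t}\log\softmax(u(\omega,\xi_s))_{o_s},\qquad
Q_t(\omega)=\sum_{s\le t}\EE\bigl[\osc\bigl(u(\omega,\xi_s)-u(\omega^*,\xi_s)\bigr)^2\bigm|\cF_{s-1}\bigr].
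\]
With probability at least $1-\delta$, for all $t\le n$ and all $\omega\in\Omega$,
\[
\mu\,Q_t(\omega)-\iota\le\cL_t(\omega)-\cL_t(\omega^*)\le e^{2B}Q_t(\omega)+\iota,
\]
where $\mu=e^{-3B}/(16k)$ and $\iota=\cO\bigl(\ell(B+\log(nb))+\log(1/\delta)\bigr)$.
\end{lemma}

\begin{proof}
Fix $\omega$ and a context. Let $P$ and $P^*$ be the outcome laws under $\omega$ and $\omega^*$, and let $\sigma\le2B$ be the oscillation of the difference of their logits. The numbers $z_j=\log(P_j^*/P_j)$ also have oscillation $\sigma$. Since both laws sum to one, $\min_jz_j\le0\le\max_jz_j$, and so $\sigma/2\le\max_j|z_j|\le\sigma$. Put $Z=z_o$ with $o\sim P^*$. As $P_j^*\ge e^{-B}/k$,
\[
|Z|\le2B,\qquad\EE e^{-Z}=1,\qquad\frac{e^{-B}}{4k}\sigma^2\le\EE Z^2\le\sigma^2 .
\]
It follows that
\begin{align*}
\EE e^{-Z/2}&=1-\tfrac12\EE(e^{-Z/2}-1)^2\le1-\tfrac18e^{-2B}\EE Z^2\le1-\tfrac\mu2\sigma^2,\\
\EE e^{Z}&=1+\EE(e^{Z/2}-e^{-Z/2})^2\le1+e^{2B}\sigma^2 .
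\end{align*}
Average over the context and use $1+x\le e^x$. With $Y_t=\cL_t(\omega)-\cL_t(\omega^*)$, both $\exp\bigl(\frac12(\mu Q_t-Y_t)\bigr)$ and $\exp(Y_t-e^{2B}Q_t)$ are supermartingales starting at $1$.

Choose an $\epsilon$-net $\mathcal N\subset\Omega$ with $\epsilon=1/(8nbBe^{2B})$ and $|\mathcal N|\le(1+2b/\epsilon)^\ell$. Markov's inequality and a union bound prove both inequalities on $\mathcal N$, for all $t\le n$, with additive error $2\log(2n|\mathcal N|/\delta)$. Moving $\omega$ by at most $\epsilon$ changes each log-probability by at most $2b\epsilon$, and each squared oscillation by at most $8Bb\epsilon$. So $\cL_t$ and $e^{2B}Q_t$ each change by at most $1$, and the bounds extend to $\Omega$.
\end{proof}

\section{Some Derivations for the Form of the Statements}

This appendix justifies our convention on $\pi^*$ and the two comments after Theorem~\ref{thm:on}.

\subsection{The Optimal Policy}

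\begin{lemma}\label{lem:gibbs}
Some Gibbs policy minimizes $D$. If $\min D>0$, then every minimizer is a Gibbs policy.
\end{lemma}

\begin{proof}
Write $S_w=S(\pi^{\theta^*,w})$, which is continuous in $w$. Given $\pi$ with finite KL divergence, let $w$ minimize $J(\theta^*,w)-\langle w,S(\pi)\rangle$ over $\Delta$. For every $w'\in\Delta$ we have $J(\theta^*,w)\ge\langle w,S_{w'}\rangle$, so minimality gives $\langle w'-w,S_{w'}-S(\pi)\rangle\ge0$. Let $w'$ approach $w$ along the segment from the $i$-th vertex of $\Delta$. In the limit,
\[
(S_w-S(\pi))_i\ge\langle w,S_w-S(\pi)\rangle\ge0,
\]
and the last inequality is strict unless $\pi=\pi^{\theta^*,w}$. Since $F$ is nonincreasing, it suffices to minimize $F(S_w)$ over the compact set $\Delta$. For the second claim, $s\mapsto F(v+s\one)$ is convex and eventually zero, so it is strictly decreasing while it is positive.
\end{proof}

\subsection{The Two Corrections}

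Both examples have one group, one prompt, two responses $\{+,-\}$, and uniform $\pi_\rf=\pi_{\rm base}$.

\begin{example}[The factor $e^{B/\beta}$]\label{ex:B}
Let $m=p=1$, $c=B\ge2$, $C=B/2$, $\beta=1/B$ and $\phi(\pm)=(1,\pm1)/\sqrt2$. The admissible rewards are $r(\pm)=B/2\pm s$ with $|s|\le B/2$, and $D=B-S$. Let the true value be $s=-B/2$, so that Assumption~\ref{ass} holds with $\gamma=B/2$.

As long as every sampled pair consists of two equal responses, $L^t$ is constant. The online algorithm then maximizes $J=B/2+\beta\log\cosh(s/\beta)$. Break the tie in favor of $s=B/2$. The resulting policy plays $-$ with probability at most $e^{-B^2}$. Take $T=\lfloor e^{B^2}/8\rfloor$. With probability at least $3/4$ no pair is informative, and then
\[
D(\tilde\pi^T)-D(\pi^*)\ge S(\pi_\rf)-S(\tilde\pi^T)\ge B/2-Be^{-B^2}\ge B/4 .
\]
However, for any fixed polynomial, $\poly(e^B,e^{1/\beta})\,\tO(T^{-1/2})$ tends to zero as $B\to\infty$.
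\end{example}

\begin{example}[Negative exponents]\label{ex:p}
Let $m=2$, $d=B=\beta=c=1$ and $C=1/2$, and let $\phi_1,\phi_2$ be the indicators of $+$ and $-$. Then $\Theta=\{(1,1)\}$ and $\gamma=1/2$. A policy with $\pi(+)=s$ and KL divergence $k(s)$ has $S=(s-k(s),\,1-s-k(s))$. Take $p=-\log^2T$, and compare the weights $(1,0)$ and $(1-T^{-2},T^{-2})$.

For the first weights, the target set is $[1,\infty)\times[0,\infty)$. Near $s=1/2$ we have $D=1-s+k(s)$, so $s=1/2$ is not optimal. For the second weights, the target set lies between $[1,\infty)^2$ and $[T^{-2/|p|},\infty)^2$. So as $T\to\infty$, $D^2$ converges uniformly to $(1-s+k(s))^2+(s+k(s))^2$, whose only minimizer is $s=1/2$. By compactness, there is $c_0>0$ such that, for large $T$, every policy has gap at least $c_0$ in one of the two instances.

The logits \eqref{eq:u} of the two instances differ by at most $T^{-2}$. The laws of the whole interaction therefore differ by $\cO(1/T)$ in total variation. Hence, for large $T$, every algorithm has gap at least $c_0$ with probability at least $1/3$ in one of the instances. This rules out any bound $\poly(|p|,1/|p|)\,\tO(T^{-1/2})$ that holds uniformly over the weights.
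\end{example}

\begin{thebibliography}{99}

\bibitem[Agrawal and Devanur, 2014]{agrawal2014}
Agrawal, S. and Devanur, N.~R. (2014). Bandits with concave rewards and convex knapsacks. arXiv:1402.5758.

\bibitem[AmaniHamedani and Walton, 2026]{amani2026}
AmaniHamedani, A. and Walton, N. (2026). Optimization subject to approachability. arXiv:2612.28776.

\bibitem[Ball et~al., 1994]{ball1994}
Ball, K., Carlen, E.~A., and Lieb, E.~H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. {\em Inventiones Mathematicae}, 115:463--482.

\bibitem[Blackwell, 1956]{blackwell1956}
Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. {\em Pacific Journal of Mathematics}, 6(1):1--8.

\bibitem[Cen et~al., 2024]{cen2024}
Cen, S., Mei, J., Goshvadi, K., Dai, H., Yang, T., Yang, S., Schuurmans, D., Chi, Y., and Dai, B. (2024). Value-incentivized preference optimization: A unified approach to online and offline RLHF. arXiv:2405.19320.

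\bibitem[Chzhen et~al., 2021]{chzhen2021}
Chzhen, E., Giraud, C., and Stoltz, G. (2021). A unified approach to fair online learning via Blackwell approachability. arXiv:2106.12242.

\bibitem[Wang et~al., 2026]{wang2026}
Wang, Z., Hong, H., and Wang, H. (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.

\bibitem[Wong and Shen, 1995]{wong1995}
Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\em The Annals of Statistics}, 23(2):339--362.

\bibitem[Wu et~al., 2025]{wu2025}
Wu, D., Shi, C., Yang, J., and Shen, C. (2025). Greedy sampling is provably efficient for RLHF. arXiv:2510.24700.

\bibitem[Xiong and Singh, 2025]{xiong2025projection}
Xiong, N. and Singh, A. (2025). Projection optimization: A general framework for multi-objective and multi-group RLHF. arXiv:2502.15145.

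\bibitem[Yu et~al., 2021]{yu2021}
Yu, T., Tian, Y., Zhang, J., and Sra, S. (2021). Provably efficient algorithms for multi-objective competitive RL. In {\em International Conference on Machine Learning}, pages 12167--12176.

\bibitem[Zhang, 2006]{zhang2006}
Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. {\em The Annals of Statistics}, 34(5):2180--2210.

\bibitem[Zhu et~al., 2023]{zhu2023}
Zhu, B., Jordan, M., and Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. In {\em International Conference on Machine Learning}, pages 43037--43067.

\end{thebibliography}
\end{document}
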